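# Exact Thresholds for Top-k Vote Elicitation under Candidate Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

How many positions of each ranking must be elicited to identify the winner of an election among $m$ candidates, some of whom may turn out to be unavailable? We answer this question under impartial culture. For every scoring rule, and any electorate above an explicit size, we determine the optimal probability of success up to $o(1)$. It is a universal function of $\varepsilon\ln m$, where $\varepsilon$ is the fraction of the score variance lost to truncation. This closes the gap in a threshold theorem of Filmus and Oren. For plurality and Borda we give necessary and sufficient conditions on $k$ for every number of voters $n\ge2$. In large elections, plurality needs only $\Theta(\log\log m)$ positions, which improves a published $O(\log m)$ bound and refutes the lower bound that was claimed to match it. Borda and Copeland both need all but $o(m/\log^{1/3}m)$ positions.

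## 1 Introduction

Ranking a long list of alternatives is laborious, so many elections ask voters only for their $k$ favorites. The choice of $k$ is more delicate when ballots are collected before it is known which alternatives can be selected. Even plurality may then depend on entries far down a ranking.

Oren, Filmus and Boutilier [2013] formalized this problem and asked how large $k$ must be for truncated ballots to reveal the winner with high probability. Their central results concern impartial culture. For plurality they state that the answer is $\Theta(\log m)$ when there are exponentially many voters. For Borda they give a lower bound of $\Omega(m/\log m)$ when there are $\Omega(m^3\log m)$ voters. Filmus and Oren [2014] raised the Borda bound to $\Omega(m)$, proved a nearly tight criterion for general scoring rules, and gave a lower bound for Copeland.

We replace these bounds by exact thresholds. The outcome of a random election is decided among a few leading candidates, whose scores are about $1/\sqrt{\log m}$ standard deviations apart. We show that their observed scores form a Poisson process in the limit, and that the unobserved parts of the rankings displace its points by independent Gaussians. This yields the success probability of the best predictor throughout the transition from failure to success. In small electorates the Gaussian description breaks down, and we find the thresholds for plurality and Borda by separate arguments.

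## 2 The Model

Each of $n$ voters ranks a set $C$ of $m$ potential candidates. A *scoring rule* specifies, for each number $M\ge 2$ of competing candidates, a non-increasing, non-constant vector $s=(s_1,\dots,s_M)$. Position $t$ earns $s_t$ points, and the largest total wins. *Plurality* has $s=(1,0,\dots,0)$, *Borda* has $s_t=M-t$, and the *harmonic* rule has $s_t=1/t$. Under *Copeland*, a candidate earns one point for each pairwise majority victory and a fixed amount in $[0,1]$ for each pairwise tie. Ties for first place are resolved by a fixed, known priority order.

Limits are taken as $m\to\infty$, with $n$ and $k$ depending on $m$, and "w.h.p." means with probability $1-o(1)$. In proofs we pass to subsequences freely.

**Unavailable candidates.** As in [Oren *et al.*, 2013], candidates are available independently with a fixed probability $p\in(0,1]$. We write $q=1-p$. The true winner is obtained by applying the rule to the rankings restricted to the available set $A$. Let $M=|A|$. Since $M=pm+O(m^{2/3})$ w.h.p., we condition on a set $A$ of such a size whenever we treat a specific rule.

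**Top-k voting.** A *predictor* sees $A$ and the first $k$ entries of each ranking of $C$, and names a candidate. Let $\mathrm{suc}_k$ be the largest probability with which a predictor can name the true winner. It is non-decreasing in $k$. The predictor *FairCutoff* [Filmus and Oren, 2014] gives every available candidate missing from a ballot the average of the scores that this ballot leaves unassigned, and selects the largest total. For plurality, it coincides with the top-$k$ procedure of Oren *et al.*

**Impartial culture.** Throughout, the rankings are independent and uniform. Let $J$ be the number of available candidates in a voter's top $k$. The voter's ranking of $A$ is independent of the positions of the unavailable candidates. Hence a ballot amounts to the first $J$ entries of a uniform ranking of $A$, with $J$ independent of that ranking.

Normalize $s$ so that $\sum_t s_t=0$ and $\frac1M\sum_t s_t^2=1$. Let $s^{(j)}$ be $s$ with the entries after position $j$ replaced by their average. Define

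$$B=\max_t|s_t|,\qquad \varepsilon_j=\frac1M\sum_t\big(s_t-s^{(j)}_t\big)^2,\qquad \varepsilon=\mathbb E[\varepsilon_J].$$

Then $1\le B\le\sqrt M$ and $0\le\varepsilon_j\le1$. We call $\varepsilon$ the *missed variance*.

**Related work.** The closest work is that of Filmus and Oren [2014], who take $p=1$ and $n$ sufficiently large in terms of $m$. They introduced the comparison of observed and missed variance for general scoring rules. In our notation, their theorem essentially says that prediction w.h.p. is impossible if $\varepsilon=\omega(1/\log m)$, and that FairCutoff achieves it if $\varepsilon=o(1/\log^{4/3}m)$. They also prove that Copeland requires $k=\Omega(m/\sqrt{\log m})$. Later studies of truncated ballots address worst-case score ratios and empirical accuracy [Bentert and Skowron, 2020; Ayadi *et al.*, 2022]. The unavailable candidate model goes back to Lu and Boutilier [2010].

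Our limit object comes from extreme value theory. Hüsler and Reiss [1989] identified $1-\Theta(1/\log m)$ as the critical correlation for the maxima of $m$ independent Gaussian pairs. The function $\Psi$ below is the associated *concurrence probability*, computed by Dombry *et al.* [2018, Example 6]. Our task is to derive this limit for dependent, discrete scores with few voters, and to show that it bounds every predictor. We use Cramér's exponential change of measure and the Fourier approach to local limit theorems in [Breiman, 1968, Ch. 10]. A Poisson limit for extreme scores in round-robin tournaments appears in [Malinovsky, 2026].

**Our results.** The main theorem states that $\mathrm{suc}_k=\Psi(\varepsilon\ln M)+o(1)$ whenever $n=\omega(B^2\log M)$. In particular, $n=\omega(m\log m)$ is enough for every scoring rule. Table 1 lists its consequences together with our results for small electorates. Our lower bounds hold for all predictors, including the one of Oren *et al.* that gives unlisted candidates zero points.

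| Rule | Voters | Earlier bounds on $k$ | $\mathrm{suc}_k\to1$ if and only if |
|---|---|---|---|
| Plurality | $n=\Omega(m\log m)$ | $O(\log m)$ | $k=\log_{1/q}\ln m+\omega(1)$ |
| Plurality | any $n$ | $O(\log m)$ for polynomial $n$ | $q^kL\to0$ (Theorem 5) |
| Harmonic | $n=\omega(m\log m)$ | between $\log m$ and $\log^{4/3}m$ | $k=\omega(\log m)$ |
| Borda | $n=\Omega(\log m)$ | $\Omega(m)$ | $m-k=o(m/\log^{1/3}m)$ |
| Borda | fixed $n\ge2$ | – | $k=\omega(m^{1-1/n})$ |
| Borda | any $n\ge2$ | – | $Q\to0$ (Theorem 8) |
| Copeland | $n=\omega(\log^3m)$ | $\Omega(m/\sqrt{\log m})$ | $m-k=o(m/\log^{1/3}m)$ |

Table 1: Thresholds under impartial culture, with $p<1$ for plurality. The earlier bounds were stated for narrower ranges of $n$.

## 3 Top-k Voting and General Scoring Rules

Let $Z$ be standard normal, with distribution function $\Phi$. For $0\le\lambda<\infty$, set

$$\Psi(\lambda)=\mathbb E\left[\frac1{\Phi(Z)+e^{\lambda-\sqrt{2\lambda}Z}\,\Phi(\sqrt{2\lambda}-Z)}\right].$$

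The denominator is the mean of $\max(1,e^{\sqrt{2\lambda}(Z'-Z)})$ over an independent copy $Z'$ of $Z$. Therefore $\Psi$ decreases continuously and strictly from $\Psi(0)=1$ to $\Psi(\infty)=0$.

**Theorem 1** (Optimal success probability)**.** *Consider any scoring rule and any $k$, and condition on $A$. If $M\to\infty$ and $n=\omega(B^2\log M)$, then*

$$\mathrm{suc}_k=\Psi(\varepsilon\ln M)+o(1),$$

*and FairCutoff attains this value up to $o(1)$. In particular, $\mathrm{suc}_k\to1$ if and only if $\varepsilon\ln M\to0$, and $\mathrm{suc}_k\to0$ if and only if $\varepsilon\ln M\to\infty$.*

*Proof.* We prove the statement for an arbitrary distribution of $J$ on $\{0,\dots,M\}$. We may assume that $\varepsilon\ln M\to\lambda\in[0,\infty]$. Until the last step we take $\lambda<\infty$, so that $\varepsilon\to0$.

Fix $r\ge1$ and complete every ballot in $r$ ways, uniformly and independently. For one voter, let $\alpha(c)$ be the score that FairCutoff gives to $c$, and let $\alpha(c)+\beta^h(c)$ be the score of $c$ in the $h$-th completion. Then

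$$|\alpha(c)|\le B,\quad|\beta^h(c)|\le2B,\quad\mathbb E\,\alpha(c)=0,\quad\mathbb E\,\alpha(c)^2=1-\varepsilon,\quad\mathbb E\,\beta^h(c)^2=\varepsilon.$$

Given the ballot, the vectors $\beta^1,\dots,\beta^r$ are independent and have mean zero. Each of $\alpha,\beta^1,\dots,\beta^r$ has exchangeable coordinates that sum to zero. The covariance of two of its coordinates is therefore $-1/(M-1)$ times their variance.

Let $\Lambda(u)=\ln\mathbb E\,e^{u\alpha(c)}$. For $u=O(\sqrt{\ln M/n})$ we have $uB\to0$. Thus $\Lambda''(u)=1+o(1)$ and $u\Lambda'(u)-\Lambda(u)=(1+o(1))u^2/2$. By the intermediate value theorem there is a $\theta>0$ such that, with $w=\theta\sqrt n$ and $b=n\Lambda'(\theta)$,

$$Me^{n\Lambda(\theta)-\theta b}=\sqrt{2\pi}\,w,\qquad w\sim\sqrt{2\ln M}.\tag{1}$$

Note that $\theta B\to0$, $b\sim w\sqrt n$ and $w^2\varepsilon\to2\lambda$. Summing over the voters $i$, define

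$$X_c=\theta\Big(\sum_i\alpha_i(c)-b\Big),\qquad Y_c^h=\theta\sum_i\beta_i^h(c),\qquad Y_c=(Y_c^1,\dots,Y_c^r).$$

**Lemma 2.**

1. *The points $(X_c,Y_c)$, $c\in A$, converge in distribution on bounded subsets of $\mathbb R^{1+r}$ to a Poisson process with intensity $\nu=e^{-x}dx\otimes\mathcal N(0,2\lambda)^{\otimes r}$.*
2. *For $u\in\{0,2,-2\}$, uniformly in $x\in\mathbb R$, we have $M\,\mathbb E[e^{uY_c^h};\,x\le X_c\le x+1]=O(e^{-x})$.*

*Proof.* Fix $\ell$ and name $\ell$ of the candidates $1,\dots,\ell$. Let $\Lambda_\ell(u)=\ln\mathbb E\exp(u\sum_{c\le\ell}\alpha(c))$ and $f=n(\Lambda_\ell-\ell\Lambda)$. The function $f$ measures the dependence among these candidates.

**Claim 3.** *$f(\theta)=o(1)$ and $f'(\theta)=o(\sqrt n)$.*

To prove the claim, take $0\le u\le2\theta$ and condition on $J=j$. Put

$$\phi_j=\frac1M\sum_te^{us_t^{(j)}}=1+O(\theta^2),\qquad y_t=e^{us_t^{(j)}}/\phi_j-1.$$

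Then $\sum_t y_t=0$ and $\sum_t y_t^2=O(M\theta^2)$. By Newton's identities, the elementary symmetric polynomials satisfy $e_d(y)=O((M\theta^2)^{d/2})$ for $2\le d\le\ell$. Hence

$$\mathbb E\Big[e^{u\sum_{c\le\ell}\alpha(c)}\,\Big|\,J=j\Big]=\phi_j^\ell\Big(1+\sum_{d=2}^\ell\binom\ell d\frac{e_d(y)}{\binom Md}\Big)=\phi_j^\ell\,\big(1+O(\theta^2/M)\big).$$

When we expand $e^{us_t}$ around $s_t^{(j)}$ and sum over $t$, the linear terms cancel. This gives $\phi_M-\phi_j=O(\theta^2\varepsilon_j)$. It follows that $\mathrm{Var}(\phi_J)=O(\theta^4\varepsilon)$, and so $\mathbb E\,\phi_J^\ell=(\mathbb E\,\phi_J)^\ell(1+O(\theta^4\varepsilon))$. Therefore, uniformly on $[0,2\theta]$,

$$f(u)=O(w^2/M+\theta^2w^2\varepsilon)=o(1).$$

On this interval $f''=O(n)$, because $\Lambda_\ell''$ and $\Lambda''$ are variances under laws of density $1+o(1)$. For fixed $\eta>0$, Taylor's formula with step $\eta/\sqrt n$ now gives $|f'(\theta)|/\sqrt n\le o(1)/\eta+O(\eta)$. Since $\eta$ is arbitrary, the claim follows.

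Let $\widetilde{\Pr}$ be the law obtained by reweighting each voter in proportion to $\exp(\theta\sum_{c\le\ell}\alpha(c))$. Write $X=(X_c)_{c\le\ell}$ and $Y=(Y_c)_{c\le\ell}$. By (1) and Claim 3,

$$M^\ell\,d\Pr=(1+o(1))\,(2\pi w^2)^{\ell/2}\,e^{-\sum_{c\le\ell}X_c}\,d\widetilde{\Pr}.\tag{2}$$

The voters remain independent under $\widetilde{\Pr}$. Each voter's weight is $1+o(1)$ and depends only on the ballot, so the $\beta^h$ still have conditional mean zero. Consequently $X$ and $Y$ are uncorrelated, and $Y$ has mean zero. The covariance matrices of $X/w$ and $Y$ tend to the identity and to $2\lambda$ times the identity. By symmetry, each $X_c/w$ has mean $f'(\theta)/(\ell\sqrt n)=o(1)$. All summands are uniformly $o(1)$, so the central limit theorem gives, for fixed $\xi$ and $\zeta$,

$$\psi(\xi,\zeta):=\widetilde{\mathbb E}\,e^{\mathrm i\xi\cdot X/w+\mathrm i\zeta\cdot Y}\longrightarrow e^{-|\xi|^2/2-\lambda|\zeta|^2}.$$

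Now keep $\zeta$ fixed and let $|\xi|=O(w)$. One voter's contribution $R$ to $\xi\cdot X/w+\zeta\cdot Y$ is $O(\theta B)=o(1)$, and its variance is at least $|\xi|^2/(2n)$. For an independent copy $R'$,

$$|\widetilde{\mathbb E}\,e^{\mathrm iR}|^2=\widetilde{\mathbb E}\cos(R-R')\le1-\mathrm{Var}(R)/2.$$

Thus $|\psi(\xi,\zeta)|\le e^{-|\xi|^2/8}$ in this range.

Let $g$ be continuous and integrable, with compactly supported Fourier transform $\hat g$. Fourier inversion and dominated convergence yield

$$(2\pi w^2)^{\ell/2}\,\widetilde{\mathbb E}\big[g(X)e^{\mathrm i\zeta\cdot Y}\big]=(2\pi)^{-\ell/2}\int\hat g(\xi/w)\,\psi(\xi,\zeta)\,d\xi\longrightarrow e^{-\lambda|\zeta|^2}\int g.$$

Apply this to $g(x)=g_0(x)e^{\mathrm iv\cdot x}$ for every $v$, where

$$g_0(x)=\prod_{c\le\ell}\frac{\sin^2x_c+\sin^2(\sqrt2x_c)}{x_c^2}>0.$$

By Lévy's continuity theorem, the law of $(X,Y)$ under $\widetilde{\Pr}$, multiplied by $(2\pi w^2)^{\ell/2}g_0$, converges weakly to $g_0\,dx\otimes\mathcal N(0,2\lambda)^{\otimes\ell r}$. Divide by $g_0$ and use (2). For bounded boxes $E_1,\dots,E_\ell$ with $\nu$-null boundaries, we obtain

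$$M^\ell\Pr[(X_c,Y_c)\in E_c\text{ for all }c\le\ell]\longrightarrow\prod_{c\le\ell}\nu(E_c).$$

So the joint factorial moments of the counts in disjoint boxes converge to those of independent Poisson variables. This proves part 1.

For part 2, reweight each voter by $e^{\theta\alpha(c)+u\theta\beta^h(c)}$ instead. Since $\beta^h$ has conditional mean zero, this weight has mean $e^{\Lambda(\theta)}(1+O(\theta^2\varepsilon))$, whose $n$-th power is $O(e^{n\Lambda(\theta)})$. By (1), the quantity to be bounded is at most $O(we^{-x})$ times the new probability of $x\le X_c\le x+1$. Under the new law, $\alpha(c)$ has variance $1+o(1)$ and is bounded by $B$. The Berry–Esseen theorem bounds the probability by $O(1/w+B/\sqrt n)$. This is $O(1/w)$, because $B/\sqrt n=\theta B/w$. □

We return to the theorem. The output $W^0$ of FairCutoff maximizes $X_c$, and the winner $W^h$ of the $h$-th completed profile maximizes $X_c+Y_c^h$. We first show that these maximizers stay in a bounded region.

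Fix $K>y>0$. Sum part 2 of Lemma 2 over unit intervals, using Markov's inequality. The expected number of candidates is

- $O(e^{-K})$ for those with $X_c>K$;
- $O(e^{-K})$ for those with $|X_c|\le K$ and some $|Y_c^h|>K$;
- $O(e^{2y-K})$ for those with $X_c<-K$ and some $X_c+Y_c^h\ge-y$.

The same bounds hold for the Poisson process. By part 1, when $y$ is large, all $r+1$ maxima exceed $-y$ with probability close to 1. Choosing $y$ and then $K$ large, we see that all the maximizers lie in $[-K,K]^{1+r}$ with probability close to 1. In the limit they are almost surely unique. Hence the pattern of equalities among $W^0,\dots,W^r$ converges in distribution to the corresponding pattern for the Poisson process.

*The success probability of FairCutoff.* Take $r=1$. A point $(x,y)$ maximizes both $x$ and $x+y$ when no point $(x',y')$ has $x'>\min(x,x+y-y')$. This region has $\nu$-measure $e^{-x}H(y)$, where $H(y)=\mathbb E\max(1,e^{\sqrt{2\lambda}Z'-y})$. By the Mecke formula, with $y=\sqrt{2\lambda}Z$,

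$$\Pr[W^0=W^1]\longrightarrow\mathbb E\int e^{-x}\exp\big(-e^{-x}H(y)\big)\,dx=\mathbb E\,\frac1{H(y)}=\Psi(\lambda).$$

*No predictor does better.* Given the ballots, $W^1,\dots,W^r$ are independent copies of the true winner. By Jensen's inequality,

$$\mathrm{suc}_k=\mathbb E\max_c\Pr[W^1=c\mid\text{ballots}]\le\mathbb E\max_c\frac{|\{h\ge1:W^h=c\}|}r.$$

The right side depends only on the pattern of equalities, so it converges to its Poisson counterpart. In the Poisson process, condition on the first coordinates $x_1>x_2>\cdots$. The $r$ winners are then independent with a common law $(p_1,p_2,\dots)$. Exchanging the displacements of points $1$ and $a$ shows that $p_1\ge p_a$, and we have just computed $\mathbb E\,p_1=\Psi(\lambda)$. The expected Euclidean distance between this law and the empirical frequencies is at most $r^{-1/2}$. Thus $\limsup\mathrm{suc}_k\le\Psi(\lambda)+r^{-1/2}$ for every $r$.

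*The case $\lambda=\infty$.* Fix $\lambda'<\infty$. Let each voter, independently with probability $1-\lambda'/(\varepsilon\ln M)$, disclose the entire ranking. This can only help the predictor. It changes the law of $J$ to one with missed variance $\lambda'/\ln M$. Hence $\limsup\mathrm{suc}_k\le\Psi(\lambda')$, which tends to 0 as $\lambda'$ grows. □

**Corollary 4** (Harmonic rule)**.** *Let $n=\omega(m\log m)$. If $k\sim x\ln m$ for a constant $x>0$, then $\mathrm{suc}_k\to\Psi(6/(\pi^2px))$. Hence the harmonic winner can be predicted w.h.p. if and only if $k=\omega(\log m)$.*

*Proof.* The squared deviations of $1,\frac12,\dots,\frac1M$ from their mean sum to $\pi^2/6+o(1)$. For $j=\Theta(\log m)$, the corresponding sum for the entries after position $j$ is $(1+o(1))/j$. By Hoeffding's inequality, $J=pk+O(k^{2/3})$ except with probability $o(1/k)$. So $\varepsilon\sim6/(\pi^2pk)$, and Theorem 1 applies. The last assertion follows by monotonicity in $k$. □

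In short, once the electorate is large enough, the scoring vector, the ballot length and the availability probability matter only through $\varepsilon\ln M$.

## 4 Top-k Voting and Plurality Scoring

In this section $p<1$. A plurality vote is *missed* if $J=0$, and is otherwise known exactly. Top-$k$ voting counts the votes that are not missed. Define

$$L=\frac{\ln m}{\ln\big(e+(m\ln m)/n\big)},$$

so that $1-o(1)\le L\le\ln m$.

**Theorem 5** (Plurality threshold, any $n$)**.** *Top-$k$ voting is an optimal predictor of the plurality winner. Moreover:*

1. *If $n=\omega(m\log m)$, then $\mathrm{suc}_k=\Psi(q^k\ln m)+o(1)$.*
2. *For every $n\ge1$, $\mathrm{suc}_k\to1$ if and only if $q^kL\to0$.*

*Proof.* Given the ballots, the missed votes are independent and uniform on $A$. Suppose that some candidate other than the observed winner is the true winner. Exchanging the missed votes of these two candidates makes the observed winner win. This proves optimality.

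Here $\varepsilon=\Pr[J=0]=\binom{m-M}k/\binom mk$. For $k\le m^{1/4}$ this is $(1+o(1))q^k$. For larger $k$, both $\varepsilon$ and $q^k$ are $o(1/\log m)$ by monotonicity. Theorem 1 now gives part 1, and with it part 2 for $n=\omega(m\log m)$.

It remains to show, for $n=O(m\log m)$, that $\mathrm{suc}_k\to1$ if and only if $\varepsilon L\to0$. Let $\mu=n/M$, and let $T$ be the true winner's number of votes. We need a standard balls-and-bins estimate (compare [Raab and Steger, 1998]).

**Lemma 6.** *If $n=O(m\log m)$, then $\mathbb E\,T^2=O(L^2)$ and $\mathbb E\,T-\mu=\Omega(L)$.*

*Proof.* Put $\rho=(\ln M)/\mu=\Omega(1)$. At the cost of a constant factor, we may take $L=\ln M/\ln(e+\rho)$. When $t$ exceeds a large constant multiple of $L$, we have $t/(e\mu)\ge\sqrt{e+\rho}$. Then

$$\Pr[T\ge t]\le M(e\mu/t)^t\le M^{1-t/(2L)},$$

which gives the first bound.

For the second, let $P_t=\Pr[\mathrm{Bin}(n,1/M)\ge t]$. Vote counts are negatively associated [Dubhashi and Ranjan, 1998], so $\Pr[T<t]\le(1-P_t)^M$. Thus $T\ge t$ w.h.p. whenever $P_t\ge M^{-2/3}$.

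If $\rho$ is bounded, then $\mu=\Theta(\ln M)=\Theta(L)$. For a small constant $\eta>0$ and $t=\lceil(1+\eta)\mu\rceil$, Stirling's formula gives $P_t\ge e^{-\eta^2\mu}\ge M^{-2/3}$.

If $\rho\to\infty$, then $\mu=o(L)$. Take $t=\lfloor L/2\rfloor$, which is at most $\min(n,\ln M)$. If $t\ge1$, then $P_t\ge(\mu/t)^te^{-2\mu}\ge\rho^{-t}M^{-2/\rho}\ge M^{-2/3}$. If $t=0$, use $T\ge1$. □

Top-$k$ voting succeeds whenever none of the true winner's votes is missed. Its error probability is therefore at most $\varepsilon\,\mathbb E\,T=O(\varepsilon L)$, which proves sufficiency.

For necessity, call a vector $z$ of vote counts *robust* if its winner still wins after losing one vote, and *fragile* otherwise. Let $z^-$ be $z$ with that vote removed. The multinomial laws for $n$ and $n-1$ voters satisfy

$$T(z)\Pr\nolimits_n[z]=\mu\Pr\nolimits_{n-1}[z^-].$$

The map $z\mapsto z^-$ is injective on robust vectors, since $z^-$ identifies the winner. Hence $\mathbb E[T;\text{robust}]\le\mu$, and Lemma 6 gives $\mathbb E[T;\text{fragile}]=\Omega(L)$.

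In a fragile vector, some rival overtakes the winner when the winner loses a vote. Top-$k$ voting errs if it misses at least one of the winner's votes and none of that rival's. Given $z$, this has probability at least

$$\big(1-(1-\varepsilon)^T\big)(1-\varepsilon)^T\ge\varepsilon T(1-\varepsilon)^{2T}\ge\varepsilon T-2\varepsilon^2T^2.$$

The error probability is thus at least $\Omega(\varepsilon L)-O(\varepsilon^2L^2)$. Suppose that $\varepsilon L$ is bounded away from zero. Disclose each missed vote independently, with a probability chosen to reduce $\varepsilon L$ to a small positive constant. This can only help an optimal predictor, yet the error probability remains $\Omega(1)$. □

Thus $\log_{1/q}\ln m+\omega(1)$ positions suffice for every $n$, an exponential improvement on Theorem 3 of Oren *et al.* [2013]. It also follows that their Theorem 6, which asserts that $\Omega(\log m)$ positions are necessary, is incorrect. The problem lies in their Lemma 8, according to which the missed votes shift the difference between two scores by $\Omega(\sqrt{n/m})$ with constant probability whenever $k=o(\log m)$. That shift has mean zero and variance $2n\varepsilon/M$, which is $o(n/m)$ as soon as $k\to\infty$.

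Part 2 also shows that the order of the bound on $n$ in Theorem 1 cannot be improved in general. If $n=o(m\log m)$, then $L=o(\log m)$, so prediction can succeed w.h.p. even though $\varepsilon\ln M\to\infty$.

## 5 Top-k Voting and Borda Scoring

Let $\delta=1-k/m$ be the fraction of each ranking that is not elicited. We begin with the range covered by Theorem 1.

**Theorem 7** (Borda success probability, large $n$)**.** *If $n=\omega(\log m)$, then for every $p\in(0,1]$, $\mathrm{suc}_k=\Psi(\delta^3\ln m)+o(1)$.*

*Proof.* The squared deviations of $N$ consecutive integers from their mean sum to $(N^3-N)/12$. Hence $B\le\sqrt3$ and $\varepsilon=\mathbb E[N^3-N]/(M^3-M)$, where $N=M-J$. Three given candidates all fall outside the top $k$ with probability $\delta^3+O(1/m)$. It follows that $\varepsilon=\delta^3+O(1/M)$, and Theorem 1 applies. □

With fewer voters, the winner tends to be ranked near the top by everyone, and shorter ballots suffice. To quantify this, consider the density proportional to $e^{-\tau u}$ on $[0,1]$. Its relative entropy with respect to the uniform density is

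$$I(\tau)=\ln\frac\tau{1-e^{-\tau}}-1+\frac\tau{e^\tau-1},\qquad\text{and}\qquad\tau I'(\tau)=1-\frac{(\tau/2)^2}{\sinh^2(\tau/2)}.\tag{3}$$

The function $I$ is increasing, with $I(\tau)\sim\tau^2/24$ as $\tau\to0$. Also $I(\tau)\ge\ln\tau-1$, with an error that vanishes as $\tau\to\infty$.

**Theorem 8** (Borda threshold, any $n$)**.** *Let $n\ge2$ and define $\tau>0$ by $nI(\tau)=\ln m$. Then $\mathrm{suc}_k\to1$ if and only if*

$$Q:=n\,e^{-\tau k/m}\,\frac{\min(1,\tau\delta)^3}{\min(1,\tau)}\longrightarrow0.$$

*Proof.* If $n=\omega(\log m)$, then $\tau\to0$ and $Q=(24+o(1))\delta^3\ln m$, so Theorem 7 applies. Assume from now on that $n=O(\log m)$. Then $\tau=\Omega(1)$ and $\tau\le em^{1/n}\le e\sqrt m$. Up to a constant factor, $Q$ equals $Q_\tau(k/m)$, where

$$Q_\tau(t)=ne^{-\tau t}\min\big(1,\tau(1-t)\big)^3.$$

Generate the profile from independent uniform variables $U_{ic}\in[0,1]$, with voter $i$ ranking the candidates in increasing order of $U_{ic}$. Let $S_c=\sum_iU_{ic}$, let $G$ be the distribution function of $S_c$, and let $V$ be the available candidate that minimizes $S_c$. We first replace the Borda winner by $V$, and then replace truncation by concealment of the large entries.

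**Lemma 9.** *W.h.p., $V$ is the Borda winner.*

*Proof.* The Borda winner minimizes $D_c=|\{(i,c'):c'\in A,\ U_{ic'}<U_{ic}\}|$. Given $(U_{ic})_i$, this is a sum of independent indicators with mean $(M-1)S_c$. Since $n\ge2$, we have $G(x)\le x^2$, so w.h.p. $S_c\ge M^{-0.6}$ for all $c\in A$. By Chernoff's bound, w.h.p. $D_c=(M-1)S_c(1+O(M^{-0.1}))$ for all $c\in A$.

Let $S_{(1)}<S_{(2)}$ be the two smallest sums. The ratio $G(S_{(1)})/G(S_{(2)})$ is uniform on $[0,1]$, so w.h.p. it is at most $1-M^{-0.04}$. Scaling volumes shows that $G(ax)\le a^nG(x)$ for $a\ge1$. Hence w.h.p. $S_{(2)}/S_{(1)}\ge1+M^{-0.04}/n\ge1+M^{-0.05}$. This gap exceeds the relative error in the $D_c$. □

For $t\in[0,1]$, let $\mathrm{cen}(t)$ be the best probability of guessing $V$ when the entries $U_{ic}\le t$ are shown and all others are concealed. The entries of unavailable candidates are irrelevant to this task.

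**Lemma 10.** *For any sequence $t=t(m)$, $\mathrm{cen}(t)\to1$ if and only if $Q_\tau(t)\to0$.*

*Proof.* Redraw every concealed entry uniformly from $[t,1]$, obtaining $U'$, $S'_c$ and $V'$. Given what is shown, $U$ and $U'$ are independent and identically distributed. For $x>0$, define $\sigma_x$ by $G(\sigma_x)=x/M$, and let

$$a_x=\Pr[S'_c>\sigma_x\mid S_c\le\sigma_x].$$

**Claim 11.** *$V$ can be guessed w.h.p. if and only if $a_x\to0$ for every fixed $x$. This remains true if a prescribed set of voters show all their entries.*

Every probability vector $(p_c)$ satisfies $(\max p_c)^2\le\sum p_c^2\le\max p_c$. So $V$ can be guessed w.h.p. exactly when $V=V'$ w.h.p.

Suppose that $a_x\to0$ for all $x$. The sets $\{c\in A:S_c\le\sigma_x\}$ and $\{c\in A:S'_c\le\sigma_x\}$ then coincide w.h.p., since their symmetric difference has expected size $2xa_x$. The numbers $MG(S_c)$ are independent and uniform on $[0,M]$. A sufficiently long and fine finite grid of values of $x$ therefore separates the two smallest of them with probability arbitrarily close to 1. Hence $V=V'$ w.h.p.

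Conversely, the two sets are distinct singletons with probability at least $M(M-1)(xa_x/M)^2(1-2x/M)^{M-2}$. This tends to zero only if $a_x$ does. Both directions use only that the pairs $(S_c,S'_c)$ are i.i.d. and symmetric, so the claim follows.

We now estimate $a_x$, dropping the subscript $c$.

*Constant $n$.* Here $\tau=\Theta(m^{1/n})$, so $Q_\tau(t)\to0$ if and only if $\tau t\to\infty$. Also $\sigma_x=(n!\,x/M)^{1/n}=\Theta(x^{1/n}/\tau)$. If $\tau t\to\infty$, then eventually $\sigma_x<t$, and so $a_x=0$. If $\tau t$ is bounded, fix $x$ with $\sigma_x\ge2t$. Given $S\le\sigma_x$, we have $U_1>\sigma_x/2\ge t$ with probability $2^{-n}$. In that case $U_1'>\sigma_x$ w.h.p. Thus $a_x\ge2^{-n}-o(1)$.

*Growing $n$.* Fix $x$. Under a new law $\widetilde{\Pr}$, let the $U_i$ be independent with density proportional to $e^{-\vartheta u}$, where $\vartheta$ is chosen so that $\widetilde{\mathbb E}\,S=\sigma_x$. The rule for redrawing is unchanged. Since $n=O(\log m)$, Cramér's theorem gives $G(n/2-\eta n)\ge m^{-1/2}$ for a small constant $\eta>0$. Hence $\sigma_x\le n/2-\eta n$, and $\vartheta=\Omega(1)$.

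Each $\vartheta U_i$ is a unit exponential variable conditioned to be at most $\vartheta$. Its variance is $\Theta(1)$ and its third moment is bounded. The squared modulus of its characteristic function is

$$\frac{1+\sin^2(\vartheta\xi/2)/\sinh^2(\vartheta/2)}{1+\xi^2}\le\frac1{1+\kappa\xi^2}$$

for a constant $\kappa>0$. By Fourier inversion and dominated convergence, the densities of standardized sums converge uniformly to the normal density. In particular:

(∗) A centered sum of $\Theta(n)$ of these variables has density $O(n^{-1/2})$ everywhere, and $\Omega(n^{-1/2})$ on $[-K\sqrt n,K\sqrt n]$ for each fixed $K$.

Put $Y=\vartheta(\sigma_x-S)$, so that $d\Pr=e^{-nI(\vartheta)-Y}d\widetilde{\Pr}$. By (∗),

$$x/M=e^{-nI(\vartheta)}\,\widetilde{\mathbb E}[e^{-Y};Y\ge0]=\Theta\big(e^{-nI(\vartheta)}n^{-1/2}\big).$$

So $I(\vartheta)-I(\tau)=O(\ln n/n)$, and (3) gives $\vartheta=\tau(1+O(\ln n/n))$. If $\tau t\ge2\ln n$, then both $Q_\tau(t)$ and $Q_\vartheta(t)$ are $o(1)$. Otherwise they agree up to a factor $1+o(1)$. We may therefore work with $Q_\vartheta(t)$.

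Write $d=\vartheta(1-t)$ and $\gamma=\widetilde{\Pr}[U_i>t]=\Theta(e^{-\vartheta t}\min(1,d))$. Then

$$Q_\vartheta(t)=\Theta\big(n\gamma\min(1,d)^2\big).$$

Split the voters into two halves, and let $\Delta_1,\Delta_2$ be the sums of $\vartheta(U_i'-U_i)$ over these halves. The change of measure gives

$$a_x=\Theta(\sqrt n)\;\widetilde{\mathbb E}\big[e^{-Y};\,0\le Y<\Delta_1+\Delta_2\big].\tag{4}$$

Suppose that $Q_\vartheta(t)\to0$. If $d\ge1$, then $n\gamma\to0$, and w.h.p. nothing is redrawn. If $d<1$, then each summand of $\Delta_j$ has mean and second moment $O(\gamma d^2)$. For the mean, note that the conditional density of $U_i$ on $[t,1]$ is $1+O(d)$ times the uniform one. In both cases $\Delta_j\to0$ in $\widetilde{\Pr}$-probability. The event in (4) implies $0\le Y<2|\Delta_j|$ for some $j$. Conditioning on half $j$ and applying (∗) to the other half, we get

$$a_x=O\Big(\sum_{j=1}^2\widetilde{\mathbb E}\min(1,2|\Delta_j|)\Big)=o(1).$$

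Suppose instead that $Q_\vartheta(t)=\Omega(1)$. Show all entries of the second half. This can only make guessing easier, and it sets $\Delta_2=0$. The number $N$ of redrawn entries is binomial with mean $\Theta(n\gamma)=\Omega(1)$. By the Paley–Zygmund inequality, $N\ge\widetilde{\mathbb E}N/2$ with probability $\Omega(1)$, and in that event $d\sqrt N=\Omega(1)$.

A concealed $U_i$ has a decreasing density on $[t,1]$. So, given $N$, the variable $\Delta_1$ stochastically dominates a sum of $N$ independent differences of two uniform variables on $[0,d]$. This sum is symmetric, with variance $Nd^2/6$ and fourth moment $O(N^2d^4)$. By Paley–Zygmund again, it is $\Omega(d\sqrt N)$ with probability $\Omega(1)$. Hence $\widetilde{\Pr}[\Delta_1\ge\eta']\ge\eta'$ for a constant $\eta'\in(0,1)$.

By Chebyshev's inequality, with probability at least $\eta'/2$ we have both that $\Delta_1\ge\eta'$ and that the first half's sum of $\vartheta U_i$ is within $O(\sqrt n)$ of its mean. Given such a first half, (∗) shows that $0\le Y<\eta'$ with probability $\Omega(n^{-1/2})$. By (4), $a_x=\Omega(1)$. Claim 11 completes the proof. □

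It remains to compare concealment with truncation. By Bernstein's inequality, w.h.p. every voter's $k$-th smallest entry lies in an interval $[t^-,t^+]\subseteq[0,1]$ with

$$|t^\pm-k/m|=O\big((\sqrt{k\ln m}+\ln m)/m\big).$$

On this event, the entries that are at most $t^+$ determine the ballots. Also, the ballots together with each voter's sorted list of values determine the entries that are at most $t^-$. The sorted lists are independent of the rankings, so they do not help in predicting the Borda winner. With Lemma 9, this gives

$$\mathrm{cen}(t^-)-o(1)\le\mathrm{suc}_k\le\mathrm{cen}(t^+)+o(1).$$

Let $a=\tau k/m$. Since $\tau\le e\sqrt m$, we have $|\tau t^\pm-a|\le m^{-1/5}(1+a)$ for large $m$. As a function of $\tau t$, the quantity $Q_\tau(t)$ has slope at most $4ne^{-\tau t}$ in absolute value. Therefore

$$|Q_\tau(t^\pm)-Q_\tau(k/m)|=O\big(nm^{-1/5}(1+a)e^{-a/2}\big)=o(1),$$

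and the theorem follows from Lemma 10. □

**Corollary 12** (Explicit Borda thresholds)**.**

1. *If $n\ge2$ is fixed, then $\mathrm{suc}_k\to1$ if and only if $k=\omega(m^{1-1/n})$.*
2. *Let $n\to\infty$, fix $\eta\in(0,1)$, and put $k^*=\min\big(m,\ m^{1-1/n}(\ln n)/e\big)$. Then prediction w.h.p. is possible for $k\ge\min(m,(1+\eta)k^*)$ and impossible for $k\le(1-\eta)k^*$.*
3. *If $n=\Omega(\log m)$, then $\mathrm{suc}_k\to1$ if and only if $m-k=o(m/\log^{1/3}m)$.*

*Proof.* If $n=\Omega(\log m)$, then $\tau=O(1)$ and $n\tau^2=\Theta(\log m)$. Hence $Q=\Theta(\delta^3\log m)$, and $k^*=m$ for large $m$. If $n=o(\log m)$, then $\tau\sim em^{1/n}\to\infty$. Hence $Q\le ne^{-\tau k/m}$, with equality when $\delta=\Omega(1)$. All three statements now follow from Theorem 8. □

Truncation therefore saves a polynomial factor when a committee of fixed size uses Borda. With logarithmically many voters or more, it saves only a vanishing fraction of each ranking, whatever the availability probability.

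## 6 Top-k Voting and Copeland Scoring

Oren *et al.* [2013] reported preliminary evidence that Copeland behaves like Borda. We show that the two rules have the same limiting success probability, because they almost always elect the same candidate.

**Theorem 13** (Copeland success probability)**.** *If $n=\omega(\log^3m)$, then the Copeland and Borda winners coincide w.h.p. Consequently, for Copeland too, $\mathrm{suc}_k=\Psi(\delta^3\ln m)+o(1)$.*

*Proof.* Write $\bar\Phi=1-\Phi$. We use the following moderate deviation theorem [Feller, 1943]. If $R$ is a sum of independent Bernoulli variables and has variance $v\to\infty$, then

$$\Pr[R-\mathbb ER>y\sqrt v]=(1+o(1))\,\bar\Phi(y)\quad\text{uniformly for }|y|=o(v^{1/6}).\tag{5}$$

Let $U_{ic}$, $S_c$ and $D_c$ be as in Section 5, and put

$$x_c=\frac{n/2-S_c}{\sqrt{n/12}},\qquad v_c=\sum_iU_{ic}(1-U_{ic}).$$

By Hoeffding's inequality, w.h.p. every $c\in A$ satisfies

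$$x_c=O(\sqrt{\ln M}),\qquad v_c=\frac n6+O(\sqrt{n\ln M}),\qquad D_c=(M-1)S_c+O(\sqrt{nM\ln M}).$$

By the first and last estimates, the normalized Borda total of $c$, divided by $\sqrt n$, is $x_c+O(\sqrt{\ln M/M})$. Apply Lemma 2 with $J=M$ always, and let $a$ be the Borda winner. We find that w.h.p. $x_a=(1+o(1))w$, where $w\sim\sqrt{2\ln M}$. Moreover, $w(x_a-\max_{c\ne a}x_c)$ converges in distribution to an almost surely positive variable.

Now fix $c$ and condition on values $(U_{ic})_i$ that satisfy the first two estimates. The contests of $c$ against its $M-1$ opponents are independent. In each of them, the number of voters who prefer the opponent is a sum of independent Bernoulli variables, with mean $S_c$ and variance $v_c$. We have

$$\frac{n/2-S_c+O(1)}{\sqrt{v_c}}=\frac{x_c}{\sqrt2}+O\Big(\frac{\ln M}{\sqrt n}\Big)=\frac{x_c}{\sqrt2}+o\Big(\frac1{\sqrt{\ln M}}\Big).$$

By (5), the probability that $c$ loses a given contest is $(1+o(1))\bar\Phi(x_c/\sqrt2)$, and so is the probability that it loses or ties. If $x_c\le1.1w$, which w.h.p. holds for all $c$, these probabilities exceed $M^{-2/3}$. Chernoff's bound and a union bound now show that w.h.p., uniformly in $c$, the Copeland score of $c$ is

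$$M-1-(1+o(1))\,M\,\bar\Phi(x_c/\sqrt2).$$

Fix $\eta>0$, and suppose that $x_c\le x_a-\eta/w$ for all $c\ne a$. Since $-(\ln\bar\Phi)'(y)\ge y$, every $c\ne a$ satisfies

$$\bar\Phi(x_c/\sqrt2)\ge e^{\eta/2-o(1)}\,\bar\Phi(x_a/\sqrt2).$$

So $a$ is the unique Copeland winner. The limiting probability of the supposition tends to 1 as $\eta\to0$. This proves the first assertion, and Theorem 7 gives the second. □

## 7 Conclusions

Under impartial culture, a single curve describes how well truncated ballots predict the winner of any scoring rule in a large enough electorate. For plurality and Borda, we have also located the threshold in every smaller electorate. The contrast between the two rules is greater than the earlier bounds indicated: in large elections, plurality needs a doubly logarithmic prefix, while Borda, like Copeland, needs almost the whole ranking.

Several questions remain. Our Copeland result does not cover $n=O(\log^3m)$. We have no general criterion for scoring rules with $n=O(B^2\log m)$, where plurality shows that the missed variance alone does not give the same answer. It would also be useful to learn how the thresholds change under Mallows distributions close to impartial culture, and whether elicitation in several rounds can shorten Borda ballots.
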